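# How Large Should the Simulated Data Set Be? Sharp Efficiency Thresholds and an Exact Correction for Likelihood-free Jensen–Shannon Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameters of a simulator with categorical output can be estimated by minimizing the expected Jensen–Shannon divergence between $n_o$ observations and a simulated data set of size $n$. One would expect a larger $n$ to be better. We show that this is false when the number $k$ of categories grows. For the symmetric divergence and regular models without rare categories, efficiency is guaranteed precisely for $k=o(n_o^{3/4})$ when $n=n_o$, but only for $k=o(n_o^{1/2})$ at every other fixed ratio $n/n_o$, including $n=\infty$. We then find the unique data-independent correction that makes the criterion proper. When the mixture weight matches the sample sizes, it is a difference of two expected entropies. For $n\ge n_o$ the corrected estimator is then efficient in every regular model with $k=o(n)$, however small the category probabilities. It is also efficient on a fixed infinite alphabet, where the uncorrected symmetric estimator can converge arbitrarily slowly. A version using finitely many simulations satisfies an oracle inequality under arbitrary misspecification.

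## 1. Introduction

Many statistical models are available only as computer programs. Such a simulator returns a sample for any value of a parameter $\theta$, while the probabilities it induces remain implicit in the sense of Diggle and Gratton (1984). Inference then rests on a discrepancy between observed and simulated data.

For output in $k$ categories, Corander et al. (2022) use the Jensen–Shannon divergence (JSD), with mixture weight $\pi$, between the empirical distributions of $n_o$ observations and $n$ simulated values. The JSD is averaged over repeated simulations, and the average is minimized over $\theta$ or converted into a test statistic. They express its expectation through Bernstein polynomials, and Voronovskaya's formula leads them to subtract the constant $\pi(1-\pi)(k-1)/(2n)$.

Their theory keeps $k$ fixed, and the choice of $n$ then appears to be a matter of numerical accuracy. They experiment with $n=n_o$ and $n=1000n_o$, and in their genetic example they merge 82 categories into four. We ask what happens when categories are not merged. *Which simulated sample size permits the largest number of categories?*

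The answer is not $n=\infty$. Noise in the observed counts and noise in the simulated counts bias the estimate in opposite directions. The two effects cancel to first order when

$$\pi=\frac{n_o}{n_o+n}. \tag{1}$$

We call this weight *matched*. It is familiar from the two-sample test of Gutman (1989). Our main results for regular models are the following.

- For fixed $\pi$ and category probabilities at least of order $1/k$, we give a necessary and sufficient condition on $(k,n,n_o)$ for efficiency. Matching raises the threshold for $k$ from $n_o^{1/2}$ to $n_o^{3/4}$ (Theorem 5).
- At the matched weight, the Voronovskaya constant is the leading term of an exact correction (Theorem 2). The corrected estimate is efficient when $n\ge n_o$ and $k=o(n)$, even if there are more categories than observations (Theorem 7).

For fixed $k$, efficiency of minimum $\phi$-divergence estimates is classical, see Morales et al. (1995). On infinite alphabets, Simpson (1987) and Lindsay (1994) require conditions of the form $\sum_i\sqrt{p_i}\,|s_i|<\infty$, where $s_i$ is the score. We assume bounded scores but allow arbitrary tails. Basu and Basu (1998) improve small-sample performance by a penalty. The adversarial estimator of Kaji et al. (2023) is also based on the JSD, and its efficiency theory takes $n/n_o\to\infty$.

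Several ideas used below have earlier sources. Treating model and data alike in order to cancel a bias appears in Basu and Lindsay (1994) and in indirect inference (Gouriéroux et al., 2000). Recentering an estimating equation is standard in robust regression (Cantoni and Ronchetti, 2001). Frongillo et al. (2022) characterize the proper losses computable from samples of fixed size as those with polynomial expectation, and they correct the plug-in squared loss. Our contributions are the sharp thresholds, the exact correction of the JSD, and the efficiency and finite-sample theory of the corrected criterion.

Section 2 fixes notation and Section 3 derives the correction. Section 4 gives a linear representation of both estimates, from which the thresholds follow in Section 5. Section 6 allows more categories than observations, and Section 7 treats Monte Carlo error. The lemmas are proved in the appendices.

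## 2. Categorical Models and the Expected JSD

This section defines the criterion and computes its derivatives in the category probabilities. The letters $C$ and $c$ denote positive constants that may change between occurrences.

### 2.1 Data, Simulations and the Criterion

The alphabet has $k$ categories, $2\le k\le\infty$. Put $\bar\pi=1-\pi$ and $\eta(x)=x\ln x$. For distributions $P=(p_i)$ and $Q=(q_i)$,

$$D_{\rm JS}(P,Q)=\sum_i f(p_i,q_i),\qquad f(p,q)=\pi\eta(p)+\bar\pi\eta(q)-\eta(\pi p+\bar\pi q).$$

We write $H(Q)=-\sum_i\eta(q_i)$ and $V(P,Q)=\sum_i|p_i-q_i|$. Pinsker's inequality gives $D_{\rm JS}\ge\pi\bar\pi V^2/2$.

The data $\mathbf D$ are $n_o$ i.i.d. observations with counts $X_i$ and empirical distribution $\widehat P_{\mathbf D}=(\widehat p_i)$. Let $\widehat Q_n$ be the empirical distribution of $n$ independent draws from $Q$, where $3\le n\le\infty$ and $\widehat Q_\infty=Q$. Set $N=n_o+n$ and $n_*=\min(n_o,n)$. With the data held fixed, the expected JSD is

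$$J(Q)=E_Q\big[D_{\rm JS}(\widehat P_{\mathbf D},\widehat Q_n)\big]=\sum_i{\rm Be}_n\big(f(\widehat p_i,\cdot),q_i\big),$$

where ${\rm Be}_n(u,q)=E\,u(Y/n)$, $Y\sim{\rm Bin}(n,q)$, is the Bernstein polynomial.

### 2.2 Derivatives of the Bernstein Polynomials

Let $U,U_1,U_2,U_3$ be uniform on $(0,1)$, and let $Y_l\sim{\rm Bin}(n-l,q)$, $X\sim{\rm Bin}(n_o,q)$ and $X^-\sim{\rm Bin}(n_o-1,q)$, all independent. For $0\le l\le3$ put

$$W_l=(Y_l+U_1+\dots+U_l)/n,$$

with $W_l=q$ if $n=\infty$. Differentiating the binomial probabilities gives

$$\frac{d}{dq}E\,u(W_l)=(1-l/n)\,E\,u'(W_{l+1}). \tag{2}$$

Let $a(r)=\pi^{-1}\ln(\bar\pi+\pi r)$. Since $\partial_qf(p,q)=-\pi\bar\pi\,a(p/q)$, we obtain

$$\partial_q{\rm Be}_n(f(p,\cdot),q)=-\pi\bar\pi A(p,q),\qquad A(p,q):=E\,a(p/W_1). \tag{3}$$

We shall also need

$$B(p,q):=-\partial_qA(p,q)=(1-1/n)\,E\,\frac{p}{W_2(\pi p+\bar\pi W_2)},$$

$$G(x,q):=n_o\Big[A\Big(\frac{x+1}{n_o},q\Big)-A\Big(\frac{x}{n_o},q\Big)\Big]=E\,\frac1{\pi(x+U)/n_o+\bar\pi W_1}.$$

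The bias of a category with probability $q$ is measured by

$$\beta(q):=E\,A(X/n_o,q),\qquad\text{with}\quad \beta'(q)=E\,G(X^-,q)-E\,B(X/n_o,q). \tag{4}$$

**Lemma 1.** *Let $\pi$ range over a compact subset of $(0,1)$.*

*(i) Uniformly in $n_o$, $n$ and the arguments,*

$$|A(p,q)|\le C(1+\sqrt{p/q}),\quad qB(p,q)\le C,\quad qG(x,q)\le C\sqrt{\frac{n_oq}{x+1}},\quad |\beta(q)|+q|\beta'(q)|\le C.$$

*(ii) Let $n_*q\to\infty$. Then $A(p,q)-a(p/q)\to0$ if $p/q$ is bounded, and $qB(p,q)\to1$ if $p/q\to1$. Moreover $\beta(q)$, $q\beta'(q)$ and $E(qG(X^-,q)-1)^2$ tend to zero.*

*(iii) If $n_oq\to0$, then $\beta(q)-a(0)\to0$.*

The proof is in Appendix A.

## 3. An Exact Form of the Voronovskaya Correction

Subtracting a constant from $J$ does not move its minimizer. In this section we replace the constant by a function of the simulator alone. Define

$$\Gamma(Q)=-\pi\bar\pi\sum_i\int_0^{q_i}\beta(t)\,dt,\qquad S(Q)=J(Q)-\Gamma(Q).$$

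Below, $E_P$ denotes expectation over data drawn from $P$.

**Theorem 2.** *Let $n<\infty$.*

*(i) The criterion $S$ is strictly proper: $E_PS(Q)>E_PS(P)$ whenever $Q\ne P$.*

*(ii) Let $\Gamma_1$ be a real function of $Q$ such that, for every $P$, $E_PJ(Q)-\Gamma_1(Q)$ is minimized at $Q=P$. Then $\Gamma_1-\Gamma$ is constant.*

*(iii) If the weight is matched, then*

$$\Gamma(Q)=\bar\pi\big[E_QH(\widehat Q_{n_o+n})-E_QH(\widehat Q_n)\big]. \tag{5}$$

**Proof.** (i) Let $\bar A(p,q)$ be the mean of $A(X'/n_o,q)$ for $X'\sim{\rm Bin}(n_o,p)$. It is a polynomial, and it increases strictly in $p$ because $G>0$. Since $\beta(t)=\bar A(t,t)$, Equation (3) gives

$$E_P[S(Q)-S(P)]=\pi\bar\pi\sum_i\int_{p_i}^{q_i}\big[\bar A(t,t)-\bar A(p_i,t)\big]\,dt. \tag{6}$$

Every integral with $q_i\neq p_i$ is positive.

(ii) Put $g=\Gamma_1-\Gamma$. The hypothesis and Equation (6) give $g(Q)-g(P)\le C\sum_i(p_i-q_i)^2$, with $C$ independent of $P$ and $Q$. Applying this to $r$ equal pieces of the segment from $P$ to $Q$ yields $g(Q)-g(P)\le 2C/r$. Now let $r\to\infty$ and exchange $P$ and $Q$.

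(iii) By definition,

$$\pi\beta(q)=E\ln(\pi X/n_o+\bar\pi W_1)-E\ln W_1. \tag{7}$$

Under Equation (1), the argument of the first logarithm is $(X+Y_1+U_1)/N$, and $X+Y_1\sim{\rm Bin}(N-1,q)$. This is the variable $W_1$ for sample size $N$. By Equation (2), $\pi\beta$ is therefore the derivative of ${\rm Be}_N(\eta,\cdot)-{\rm Be}_n(\eta,\cdot)$. Integrating and summing over the categories gives Equation (5). ∎

**Example 1.** Fix a finite $k$ and a distribution $Q$ of full support. Voronovskaya's formula gives $E_QH(\widehat Q_r)=H(Q)-(k-1)/(2r)+o(1/r)$. For a fixed matched weight, Equation (5) becomes

$$\Gamma(Q)=\frac{\pi\bar\pi(k-1)}{2n}+o(1/n).$$

The leading term is the constant subtracted by Corander et al. (2022).

## 4. Asymptotics of the Minimum JSD Estimates

We now let $n_o\to\infty$ and compare the minimizers of $J$ and $S$. The alphabet, the model, $n$ and $\pi$ may all depend on $n_o$.

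### 4.1 Assumptions

Fix a compact convex set $\Theta\subset\mathbb R^d$ and an interior point $\theta_o$. The data come from $P_{\theta_o}$. We call the models $P_\theta=(p_i(\theta))$ *regular* if, with constants independent of $i$, $\theta$ and $n_o$:

- (R1) $p_i(\theta)>0$, and the partial derivatives of $\ln p_i(\theta)$ of orders one to three are bounded;
- (R2) $V(P_\theta,P_{\theta_o})\ge c|\theta-\theta_o|$.

Write $p_i=p_i(\theta_o)$, $s_i=\nabla\ln p_i(\theta_o)$ and

$$\mathcal I=\sum_ip_is_is_i^{\mathsf T},\qquad Z=\sum_i\widehat p_is_i,\qquad b=\sum_ip_is_i\beta(p_i).$$

Letting $\theta\to\theta_o$ in (R2) gives $\sum_ip_i|s_i^{\mathsf T}u|\ge c|u|$. The eigenvalues of $\mathcal I$ are thus bounded above and away from zero. Since $\sum_ip_is_i=0$ and the scores are bounded, $\sqrt{n_o}\,\mathcal I^{-1/2}Z$ is asymptotically standard normal.

Put $L(\theta)=J(P_\theta)/(\pi\bar\pi)$ and $\widetilde L(\theta)=S(P_\theta)/(\pi\bar\pi)$. Let $\widehat\theta$ and $\widetilde\theta$ minimize $L$ and $\widetilde L$, respectively, up to $o_P(1/n_o)$. An estimate is *efficient* if its error, multiplied by $\sqrt{n_o}\,\mathcal I^{1/2}$, is asymptotically standard normal.

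Finally we need

$$\sum_i\min(p_i,1/n_*)\to0. \tag{8}$$

This holds if $k=o(n_*)$. It also holds for any fixed model on a countable alphabet when $n_*\to\infty$.

### 4.2 A Linear Representation

**Theorem 3.** *Assume regularity and Equation (8), and let $\pi$ stay in a compact subset of $(0,1)$.*

*(i) We have $\widehat\theta-\theta_o=\mathcal I^{-1}(Z+b)+o_P(n_o^{-1/2}+|b|)$. Consequently $\widehat\theta$ is efficient if and only if $\sqrt{n_o}\,b\to0$.*

*(ii) The estimate $\widetilde\theta$ is efficient, and $2n_o[\widetilde L(\theta_o)-\widetilde L(\widetilde\theta)]$ converges in distribution to $\chi^2(d)$.*

**Proof.** By (R1), the ratios $p_i(\theta)/p_i$ are bounded above and away from zero, and the derivatives of $p_i(\theta)$ are $O(p_i)$. Lemma 1(i) therefore permits termwise differentiation:

$$\nabla L=-\sum_i\nabla p_i(\theta)A_i,\qquad \nabla^2L=-\sum_i\nabla^2p_i(\theta)A_i+\sum_i\nabla p_i(\theta)\nabla p_i(\theta)^{\mathsf T}B_i,$$

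where $A_i$ and $B_i$ are evaluated at $(\widehat p_i,p_i(\theta))$.

Let $\iota$ be a random category drawn from $P_{\theta_o}$, independently of the data. Equation (8) says that $n_*p_\iota\to\infty$ in probability. By Chebyshev's inequality $\widehat p_\iota/p_\iota\to1$ in probability, and this ratio has mean one.

*Step 1: consistency.* Let $L_\infty(\theta)=D_{\rm JS}(P_{\theta_o},P_\theta)/(\pi\bar\pi)$. Then

$$E\sup_\theta|\nabla L-\nabla L_\infty|\le C\,E\sup_\theta\big|A_\iota-a(p_\iota/p_\iota(\theta))\big|.$$

The last supremum tends to zero in probability by Lemma 1(ii). It is bounded in $L^2$ by Lemma 1(i), so its mean tends to zero. Hence $L(\theta)-L(\theta_o)-L_\infty(\theta)=o_P(1)$ uniformly. As $L_\infty(\theta)\ge c|\theta-\theta_o|^2$, exact and approximate minimizers are consistent.

*Step 2: the Hessian.* Let $\delta\to0$. Uniformly for $|\theta-\theta_o|\le\delta$, Lemma 1 gives $A_\iota\to0$ and $p_\iota(\theta)B_\iota\to1$ in probability, again with $L^2$ bounds. Together with (R1), this yields

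$$\sup_{|\theta-\theta_o|\le\delta}|\nabla^2L(\theta)-\mathcal I|=o_P(1).$$

*Step 3: the gradient.* The variable

$$R=-\nabla L(\theta_o)-Z=\sum_is_i\big[p_iA(X_i/n_o,p_i)-X_i/n_o\big]$$

has mean $b$. Deleting from the counts one observation in category $i$ changes $R$ by $s_i[p_iG(X_i^-,p_i)-1]/n_o$, where $X_i^-\sim{\rm Bin}(n_o-1,p_i)$ counts the other observations. The Efron–Stein inequality (Boucheron et al., 2013, Thm 3.1) bounds the variance by the sum of the mean squares of these changes. Thus, by Lemma 1,

$$E|R-b|^2\le\frac C{n_o}\,E\big(p_\iota G(X_\iota^-,p_\iota)-1\big)^2=o(1/n_o). \tag{9}$$

*Step 4: conclusion.* With probability tending to one, an exact minimizer $\theta^*$ is interior. By Step 2,

$$0=\nabla L(\theta_o)+(\mathcal I+o_P(1))(\theta^*-\theta_o).$$

Step 2 also gives $L(\widehat\theta)-L(\theta^*)\ge c|\widehat\theta-\theta^*|^2$ with probability tending to one, so $\widehat\theta-\theta^*=o_P(n_o^{-1/2})$. Equation (9) now proves the representation. If $\sqrt{n_o}\,b\not\to0$, then along a subsequence the normalized error either diverges or has a shifted normal limit. This proves (i).

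For $\widetilde L$, replace $A$ by $A-\beta$ and $B$ by $B+\beta'$. By Lemma 1, Steps 1 and 2 are unchanged, while Step 3 holds with $b=0$. Step 4 gives efficiency, and Taylor's formula gives $2n_o[\widetilde L(\theta_o)-\widetilde L(\widetilde\theta)]=n_oZ^{\mathsf T}\mathcal I^{-1}Z+o_P(1)$. ∎

## 5. Sharp Thresholds for the Uncorrected Estimate

By Theorem 3 it remains to evaluate $b$. We do so first without rare categories, and then show what rare categories can do. The weight $\pi$ is fixed in this section.

### 5.1 Balanced Models

We measure the departure from Equation (1) by

$$\gamma=\frac{\bar\pi}n-\frac\pi{n_o}.$$

**Lemma 4.** *Uniformly for $n_*q\ge1$, with $\beta_0$ independent of $q$,*

$$\beta(q)=\beta_0+\frac\gamma{2q}+\frac{2-\pi}{12n^2q^2}+O\Big(\frac{|\gamma|}{n_*q^2}+\frac1{n_*^2q}+(n_*q)^{-5/2}\Big).$$

The proof is in Appendix B. We call a sequence of models *balanced* if $\min_ip_i\ge c/k$.

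**Theorem 5.** *Let $k$ and $n$ depend on $n_o$, with $k=o(n_*)$. Then $\widehat\theta$ is efficient in every regular balanced sequence of models on $k$ categories if and only if*

$$k|\gamma|+\frac{k^2}{n^2}=o(n_o^{-1/2}). \tag{10}$$

*For a fixed ratio $n/n_o\in(0,\infty]$, this condition is $k=o(n_o^{3/4})$ if $n/n_o=\bar\pi/\pi$, and $k=o(n_o^{1/2})$ otherwise.*

**Proof.** Let $r$ be the left side of Equation (10). Insert Lemma 4 into $b$. The term $\beta_0$ drops out because $\sum_ip_is_i=0$, and the remainder contributes

$$O\big(|\gamma|k^2/n_*+k/n_*^2+(k/n_*)^{5/2}\big).$$

The definition of $\gamma$ gives $|\gamma|\le1/n_*\le C\big(|\gamma|+\min(1/n,1/n_o)\big)$. Hence $(k/n_*)^2\le Cr$ and $k/n_*^2\le C(k\gamma^2+k/n_o^2)$. It follows that

$$b=\frac\gamma2\sum_is_i+\frac{2-\pi}{12n^2}\sum_i\frac{s_i}{p_i}+o(r+n_o^{-1/2}). \tag{11}$$

The two explicit terms are $O(r)$, so Equation (10) is sufficient.

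For necessity, divide the alphabet into blocks of sizes $k_1=\lfloor k/2\rfloor$ and $k_2=k-k_1$. Let $p_i(\theta)=\theta/k_1$ on the first block and $p_i(\theta)=(1-\theta)/k_2$ on the second, with $\Theta=[1/20,1/2]$. This model is regular and balanced. With $x=k_1/(k\theta_o)$ and $y=k_2/(k(1-\theta_o))$, Equation (11) reads

$$b=(x-y)\Big[\frac{k\gamma}2+\frac{2-\pi}{12}\,\frac{k^2}{n^2}(x+y)\Big]+o(r+n_o^{-1/2}). \tag{12}$$

For $\theta_o=1/4$ we have $x-y\ge4/9$ and $x+y\le3$. For $\theta_o=1/12$ we have $x-y\ge3$ and $x+y\ge4$. Efficiency at both values forces both brackets to be $o(r+n_o^{-1/2})$. Subtracting them shows the same for $k^2/n^2$, and then for $k\gamma$. Thus $r=o(r+n_o^{-1/2})$, which implies Equation (10). ∎

**Example 2.** Let $\pi=1/2$. By Equation (11), $\widehat\theta$ behaves to first order like maximum likelihood after adding $(n_o/n-1)/4$ to every count. An infinite simulated sample thus removes a quarter of an observation from each category. In the two-block model with $k=82$, $n_o=1000$ and $\theta_o=1/4$, the explicit terms of Equation (12) give a bias of $-0.37$ standard errors for $n=\infty$, and $0.04$ for $n=n_o$.

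### 5.2 Rare Categories

Without balance, matching does not prevent a large bias.

**Proposition 6.** *Let $n=n(n_o)\to\infty$ and let $\delta(n_o)\downarrow0$ be arbitrary. There is a fixed regular model on a countable alphabet for which $|\widehat\theta-\theta_o|/\delta(n_o)\to\infty$ in probability along a subsequence, while $\widetilde\theta$ is efficient.*

**Proof.** Let $p_0(\theta)=1-\theta$ and $p_i(\theta)=\theta r_i$ for $i\ge1$, with $\Theta=[1/4,3/4]$ and $\theta_o=1/2$. The distribution $(r_i)$ consists of blocks $j=1,2,\dots$, where block $j$ spreads mass $2^{-j}$ evenly over $k_j$ categories. The model is regular, $\mathcal I=4$, and

$$b=\sum_{i\ge1}r_i\beta(r_i/2)-\beta(1/2).$$

Suppose $k_1,\dots,k_{j-1}$ have been chosen. By Lemma 1(ii), we can choose $n_o^{(j)}>n_o^{(j-1)}$ so large that $|\beta|\le4^{-j}$ at $1/2$ and at the probabilities already defined. We also require $\delta(n_o^{(j)})+(n_o^{(j)})^{-1/2}\le4^{-j}$. Then set $k_j=jn_o^{(j)}$.

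At $n_o=n_o^{(j)}$, all categories in blocks $j,j+1,\dots$ have $n_op_i\le1/j$. Lemma 1(iii) gives $b=2^{1-j}(a(0)+o(1))$, where $a(0)<0$. Both claims follow from Theorem 3. ∎

## 6. More Categories than Observations

Equation (8) limits the alphabet through the smaller sample size. We now show that, with the matched weight and the correction, a large simulated sample suffices.

**Theorem 7.** *Let the models be regular, let $n_o\le n<\infty$, and use the matched weight. If $\sum_i\min(p_i,1/n)\to0$, in particular if $k=o(n)$, then the conclusions of Theorem 3(ii) hold.*

**Proof.** By passing to subsequences we may assume that $\pi$ converges. If the limit is positive, then $n=O(n_o)$ and Theorem 3 applies. Suppose therefore that $\pi\to0$. We compare $\widetilde L$ with $\ell(\theta)=-\sum_i\widehat p_i\ln p_i(\theta)$.

For the matched weight, Equation (2) gives

$$G(x,q)=N\,E(x+U+nW_1)^{-1},\qquad \partial_qG(x,q)=-N(n-1)\,E(x+U+nW_2)^{-2}.$$

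Define

$$\epsilon(x,q)=\max_{0\le j\le x}\big(|qG(j,q)-1|+|q^2\partial_qG(j,q)+1|\big).$$

We have $N\le2n$ and $N/n\to1$, and $U+nW_l$ is stochastically larger than $nW_{l+1}$. The moment bound (A.2), which does not involve $\pi$, shows that the integrands of $qG$ and $q^2\partial_qG$ are uniformly integrable. Hence $\epsilon$ is bounded, and it tends to zero when $nq\to\infty$ and $x/(nq)\to0$.

Next put

$$T(x,q)=A(x/n_o,q)-a(0)-\frac x{n_oq}=\frac1{n_o}\sum_{j<x}\Big[G(j,q)-\frac1q\Big],$$

and $\bar T(q)=E\,T(X,q)=\beta(q)-a(0)-1$. Then $T(0,q)=0$, and for $x\ge1$,

$$|T(x,q)|+q|\partial_qT(x,q)|\le\frac x{n_oq}\,\epsilon(x-1,q).$$

We have $\bar T'(q)=E[G(X^-,q)-1/q]+E\,\partial_qT(X,q)$. The identity $E[Xu(X-1)]=n_oq\,Eu(X^-)$ therefore gives $|\bar T(q)|+q|\bar T'(q)|\le2E\epsilon(X^-,q)$.

Since $\sum_i\nabla p_i(\theta)=0$,

$$\nabla(\widetilde L-\ell)=-\sum_i\nabla p_i(\theta)\big[T(X_i,p_i(\theta))-\bar T(p_i(\theta))\big].$$

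By assumption $np_\iota\to\infty$ in probability. Also $EX^-/(nq)\le n_o/n\to0$ for every $q$. The preceding bounds, the same identity applied to $X_i$, and bounded convergence yield

$$E\sup_\theta\big(|\nabla(\widetilde L-\ell)|+|\nabla^2(\widetilde L-\ell)|\big)\to0.$$

By (R1), $\ell(\theta)-\ell(\theta_o)$ and $\nabla^2\ell(\theta)$ are averages of $n_o$ independent, uniformly bounded and uniformly Lipschitz functions. They therefore differ from their means by $o_P(1)$, uniformly on $\Theta$. The first mean is $D_{\rm KL}(P_{\theta_o},P_\theta)\ge c|\theta-\theta_o|^2$, and the second equals $\mathcal I$ at $\theta_o$.

This gives Steps 1 and 2 of Theorem 3 for $\widetilde L$. Equation (9) holds with $b=0$, because $|qG(x,q)-1|\le\epsilon(x,q)$. Step 4 completes the proof. ∎

## 7. Finitely Many Simulations

In practice $S$ is replaced by a Monte Carlo average. We analyze this for $n=n_o$ and $\pi=1/2$. Equation (5) then says that $\Gamma(Q)$ is half the expected JSD between two independent simulated data sets. From $2m$ such sets we obtain the unbiased estimate

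$$\widehat S(Q)=\frac1{2m}\sum_{j=1}^m\Big[D_{\rm JS}(\widehat P_{\mathbf D},\widehat Q^{(j)})+D_{\rm JS}(\widehat P_{\mathbf D},\widehat Q'^{(j)})-D_{\rm JS}(\widehat Q^{(j)},\widehat Q'^{(j)})\Big].$$

In this special case, propriety also follows from the theory of kernel scores (Gneiting and Raftery, 2007, Thm 4), since $\sqrt{D_{\rm JS}}$ is a Hilbert space distance (Fuglede and Topsøe, 2004). Alternatively it follows from Raşa's inequality for Bernstein polynomials (Mrowiec et al., 2017). We need in addition that the embedded data are sub-Gaussian, with a constant independent of the alphabet.

### 7.1 The Embedding of the Counts

In $L^2((0,\infty),dt/(2t^2))$, let $\varphi(x)$ be the function $t\mapsto1-e^{-tx}$. Then

$$\langle\varphi(x),\varphi(y)\rangle=\tfrac12[\eta(x+y)-\eta(x)-\eta(y)],$$

because both sides vanish on the axes and have mixed derivative $1/(2(x+y))$. Using $u+v\ge2\sqrt{uv}$, we get

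$$\|\varphi(x)-\varphi(y)\|^2=2f(x,y)=\int_x^y\!\!\int_x^y\frac{du\,dv}{2(u+v)}\le(\sqrt x-\sqrt y)^2. \tag{13}$$

For a count vector $\mathbf X$, let $\Phi(\mathbf X)=(\varphi(X_i))_i$ in the direct sum of these spaces. The squared distance between two embedded samples is $2n$ times their JSD. Write $\mu(P)=E_P\Phi(\mathbf X)$, $K=\min(k,n)$ and

$$\Delta_n(P,Q)=\sum_i\frac{(p_i-q_i)^2}{p_i+q_i+1/n}.$$

The Cauchy–Schwarz inequality gives $V(P,Q)^2\le(2+k/n)\Delta_n(P,Q)$.

**Lemma 8.** *Let $\mathbf X$ be the counts of $n$ draws from any $P$, and let $\xi=\Phi(\mathbf X)-\mu(P)$. For absolute constants and every $v$,*

$$Ee^{\langle v,\xi\rangle}\le e^{C\|v\|^2},\qquad Ee^{c\|\xi\|^2}\le e^{CK}. \tag{14}$$

*Moreover, for every $Q$,*

$$\tfrac n2\Delta_n(P,Q)\le\|\mu(P)-\mu(Q)\|^2\le8nD_{\rm JS}(P,Q). \tag{15}$$

The proof is in Appendix C.

### 7.2 An Oracle Inequality

**Theorem 9.** *Let the data come from any $P$, and let $Q^*$ minimize $\widehat S$ over any distributions $Q_1,\dots,Q_M$. Let $x\ge1$ and $t=x+\ln M$. With probability at least $1-e^{-x}$,*

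$$\Delta_n(P,Q^*)\le32\min_jD_{\rm JS}(P,Q_j)+\frac Cn\Big(t+\sqrt{\frac{tK}m}\Big),$$

*where $C$ is absolute. The simulations for different candidates may be dependent.*

**Proof.** For a candidate $Q$, put $z=\Phi(\mathbf X)-\mu(Q)$ and $\rho(Q)=\|\mu(P)-\mu(Q)\|$. Let $\xi_j$ and $\xi_j'$ be the centered embeddings of its simulated data sets. By polarization,

$$2n\widehat S(Q)=\frac1m\sum_j\langle z-\xi_j,z-\xi_j'\rangle,\qquad 2nS(Q)=\|z\|^2. \tag{16}$$

Equation (14), Markov's inequality and a union bound give an event of probability at least $1-e^{-x}$ on which, for all candidates,

$$\|\xi\|^2\le C(K+t),\qquad \sum_j\|\xi_j'\|^2\le C(mK+t),\qquad |\langle\xi,\mu(P)-\mu(Q)\rangle|\le C\sqrt t\,\rho(Q),$$

$$\Big|\sum_j\langle z,\xi_j+\xi_j'\rangle\Big|\le C\sqrt{mt}\,\|z\|,\qquad \Big|\sum_j\langle\xi_j,\xi_j'\rangle\Big|\le C\Big(t\sum_j\|\xi_j'\|^2\Big)^{1/2}.$$

The last two bounds are obtained conditionally on the data and on the $\xi_j'$, respectively. Since $\|z\|\le\|\xi\|+\rho(Q)$, on this event

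$$2n|\widehat S(Q)-S(Q)|\le C\sqrt{t/m}\,\big(\rho(Q)+\sqrt{K+t}\big). \tag{17}$$

Expanding $\|z\|^2$ and using $C\sqrt t\,\rho\le\rho^2/3+C^2t$, we obtain

$$\big|2n\widehat S(Q)-\|\xi\|^2-\rho(Q)^2\big|\le\tfrac13\rho(Q)^2+C\big(t+\sqrt{tK/m}\big).$$

The term $\|\xi\|^2$ is common to all candidates. Hence

$$\rho(Q^*)^2\le2\min_j\rho(Q_j)^2+C\big(t+\sqrt{tK/m}\big), \tag{18}$$

and Equation (15) finishes the proof. ∎

For $k\le n_o$, Theorem 9 distinguishes two simulators at variation distance $\varepsilon$ once $n_o\ge C\varepsilon^{-2}$ and $n_o\cdot mn\ge Ck\varepsilon^{-4}$. Up to constants, both requirements are necessary in the worst case for any method (Gerber and Polyanskiy, 2022, Section 1.1). The same selection rule is also efficient in regular models.

**Corollary 10.** *Assume regularity and Equation (8). Minimize $\widehat S(P_\theta)$ over a $1/n$-net of $\Theta$ with $O(n^d)$ points. If $m/((K+\ln n)\ln n)\to\infty$, the resulting estimate is efficient.*

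**Proof.** Take $x=\ln n$, so that $t=O(\ln n)$. Let $\theta'$ be a net point nearest to an exact minimizer of $S(P_\theta)$. Step 2 of Theorem 3 gives $S(P_{\theta'})-\min_\theta S(P_\theta)=O_P(n^{-2})$.

By Equations (13) and (15) and (R1), $\rho(P_{\theta'})^2\le Cn|\theta'-\theta_o|^2=O_P(1)$. Equation (18) then gives $\rho(Q^*)^2=O_P(t)$. By Equation (17), $\widehat S-S=o_P(1/n)$ at both $P_{\theta'}$ and $Q^*$. The selected point therefore minimizes $S$ up to $o_P(1/n)$, and Theorem 3(ii) applies. ∎

## 8. Discussion and conclusions

With many categories, the size of a simulated data set affects the bias of the estimate as well as the Monte Carlo error. For the symmetric JSD, our results favor spending additional computation on more data sets of size $n_o$. If larger sets are used, the weight should follow Equation (1). Subtracting the entropy difference in Equation (5) then removes the remaining bias from the estimating equation. It also yields confidence sets calibrated by $\chi^2(d)$ instead of $\chi^2(k-1)$.

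The efficiency theorems assume a fixed parameter dimension, bounded logarithmic derivatives and i.i.d. output, and we have not studied the methods numerically. Equation (16) uses only independence between data sets, so $\widehat S$ remains proper for overdispersed counts such as those in the genetic example of Corander et al. (2022). Its efficiency in that setting remains open.

## Appendix A. Proof of Lemma 1

For $Y\sim{\rm Bin}(r,q)$, direct summation gives $E[(Y+1)(Y+2)(Y+3)]^{-1}\le[(r+1)q]^{-3}$. By Jensen's inequality,

$$E(Y+1)^{-s}\le6[(r+1)q]^{-s},\qquad0<s\le3. \tag{A.1}$$

Also $E(y+U_1+\dots+U_l)^{-3l/4}\le C(y+1)^{-3l/4}$ for integers $y\ge0$. For $y=0$ this follows from the arithmetic-geometric mean inequality and $EU^{-3/4}<\infty$. Therefore

$$E(q/W_l)^{3l/4}\le C,\qquad l=1,2,3. \tag{A.2}$$

(i) The integrands of $|A|$, $qB$ and $qG$ are bounded, respectively, by

$$C\big(1+\sqrt{p/W_1}\big),\qquad \frac q{\pi W_2},\qquad C\sqrt{\frac{n_oq}{x+U}}\sqrt{\frac q{W_1}}. \tag{A.3}$$

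Equation (A.2) gives the first three bounds. Equation (A.1) then gives $E(qG(X^-,q))^4\le C$. The bounds on $\beta$ and $\beta'$ follow from Equation (4) and $EX=n_oq$.

(ii) By Chebyshev's inequality, $W_l/q$, $X/(n_oq)$ and $X^-/(n_oq)$ tend to one in probability. If $p/q$ is bounded and $x/(n_oq)\to1$, the variables in (A.3) have bounded moments of order $3/2$. Uniform integrability gives the limits for $A$ and $B$, and also $qG(x,q)\to1$. Now insert the random counts $X$ and $X^-$. The bounds in the proof of (i) again provide uniform integrability, and the remaining limits follow from $a(1)=0$ and Equation (4).

(iii) Since $A(0,q)=a(0)$ and $P(X\ge1)\le n_oq$, part (i) and the Cauchy–Schwarz inequality give $|\beta(q)-a(0)|\le C\sqrt{n_oq}$. ∎

## Appendix B. Proof of Lemma 4

Put $\lambda=n_*q$. For $w\in\{0,\pi\}$, define $\varepsilon$ by

$$q(1+\varepsilon)=wX/n_o+(1-w)W_1.$$

The binomial moment bounds give $E\varepsilon^{10}\le C\lambda^{-5}$. The remainder of the fourth-order Taylor polynomial of $\ln(1+\varepsilon)$ is at most

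$$C|\varepsilon|^5\big(1+|\ln(1+\varepsilon)|\,\mathbf 1\{\varepsilon<-1/2\}\big).$$

The second factor is bounded in $L^2$ by Equation (A.2), since $1+\varepsilon\ge\bar\pi W_1/q$. The mean remainder is thus $O(\lambda^{-5/2})$.

Set $\alpha=w/(n_oq)$, $\delta=(1-w)/(nq)$ and $\tau=w\alpha+(1-w)\delta$. Adding the binomial and uniform cumulants, we find that the cumulants of $\varepsilon$ are

$$\kappa_1=\delta(\tfrac12-q),\qquad \kappa_2=(1-q)\tau+\delta^2/12+O(q\lambda^{-2}),$$

$$\kappa_3=w\alpha^2+(1-w)\delta^2+O(q\lambda^{-2}),\qquad \kappa_4=O(\lambda^{-3}).$$

Expressing the first four moments through them yields

$$E\ln(1+\varepsilon)=\kappa_1-\frac{\kappa_2}2-\frac{\kappa_1^2}2+\frac{\kappa_3}3+\kappa_1\kappa_2-\frac34\kappa_2^2+O(\lambda^{-5/2}).$$

Let $e=w|\delta-\alpha|/\lambda+q\lambda^{-2}+\lambda^{-5/2}$. Since $\tau=\delta-w(\delta-\alpha)$, the quantities $\kappa_1^2$, $\kappa_3$, $\kappa_1\kappa_2$ and $\kappa_2^2$ equal $\delta^2/4$, $\delta^2$, $\delta^2/2$ and $\delta^2$, respectively, up to $O(e)$. The total coefficient of $\delta^2$ is

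$$-\tfrac1{24}-\tfrac18+\tfrac13+\tfrac12-\tfrac34=-\tfrac1{12}.$$

Hence

$$E\ln(1+\varepsilon)=\frac{w(\delta-\alpha)}2-q\Big(\delta-\frac\tau2\Big)-\frac{\delta^2}{12}+O(e).$$

The term $q(\delta-\tau/2)$ does not depend on $q$, and for $w=\pi$ we have $\delta-\alpha=\gamma/q$. By Equation (7), $\pi\beta(q)$ is the value at $w=\pi$ minus the value at $w=0$. The lemma follows because $1-\bar\pi^2=\pi(2-\pi)$. ∎

## Appendix C. Proof of Lemma 8

### C.1 Decoupling the Counts

For multinomial counts on finitely many categories and positive functions $g_i$,

$$E\prod_ig_i(X_i)\le\prod_i\big(Eg_i(X_i)^2\big)^{1/2}. \tag{C.1}$$

This is an instance of the semigroup method of Carlen et al. (2004) and Barthe et al. (2011, Section 2). We include the argument.

Redraw each observation from $P$ at the times of its own unit-rate Poisson process. The count vector is a Markov chain, with generator $\mathcal L$, whose stationary law is the multinomial. Each coordinate is itself a Markov chain. Let $u_i(t,x)=E[g_i(X_i(t))^2\mid X_i(0)=x]$ and $\Psi=\prod_i\sqrt{u_i}$.

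A jump changes only two of the $u_i$, by factors $r$ and $r'$, say. Per unit rate it contributes $(r+r')/2-1$ to $\partial_t\Psi/\Psi=\frac12\sum_i\mathcal Lu_i/u_i$, and $\sqrt{rr'}-1$ to $\mathcal L\Psi/\Psi$. Thus $\partial_t\Psi\ge\mathcal L\Psi$, and the stationary mean of $\Psi$ is nondecreasing. Comparing $t=0$ with $t\to\infty$ proves Equation (C.1).

### C.2 The Exponential Bounds

Let $\zeta_i=|\sqrt{X_i}-\sqrt{np_i}|$. The Chernoff bound and the inequality $x\ln(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$ give $P(\zeta_i\ge s)\le2e^{-s^2}$. Also $E\zeta_i^2\le1$. By Equation (13), the component $\xi^{[i]}$ of $\xi$ in category $i$ has norm at most $\zeta_i+1$.

The equivalent characterizations of sub-Gaussian variables (Vershynin, 2018, Prop. 2.5.2) now give

$$Ee^{2\langle v_i,\xi^{[i]}\rangle}\le e^{C\|v_i\|^2},\qquad Ee^{2c\|\xi^{[i]}\|^2}\le e^C.$$

Equation (C.1) yields Equation (14) with $k$ in place of $K$. On an infinite alphabet, apply this to finitely many categories, merging the others, and use Fatou's lemma. Finally, $\|\Phi(\mathbf X)\|^2=n\ln2$, so $\|\xi\|^2\le4n\ln2$. This allows $K=\min(k,n)$.

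### C.3 Distances Between the Means

Let $\nu(p)$ be the mean of $\varphi$ under ${\rm Bin}(n,p)$. The inner product formula and two binomial differentiations give

$$\partial_u\partial_v\langle\nu(u),\nu(v)\rangle=\frac{n^2}2\,E\,\frac1{Y+U_1+U_2},$$

where $Y$ is a sum of independent ${\rm Bin}(n-1,u)$ and ${\rm Bin}(n-1,v)$ variables. By Jensen's inequality, this is at least $n^2/[2(1+n(u+v))]$. It is at most $2n/(u+v)$, since $E(y+U_1+U_2)^{-1}\le2/(y+1)$ and $E(Y+1)^{-1}\le1/(n\max(u,v))$.

Integrate over $u$ and $v$ between $p$ and $q$. Using Jensen's inequality for the lower bound and Equation (13) for the upper bound, we get

$$\frac n2\,\frac{(p-q)^2}{p+q+1/n}\le\|\nu(p)-\nu(q)\|^2\le8nf(p,q).$$

Summing over the categories proves Equation (15). ∎
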